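# The Price of Robustness to Bounded Covariate Shift for Coresets with Refitted Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset often has to be selected before the distribution on which it will be used is known. We ask how many additional instances this requires. Consider any family of nonnegative losses on a finite dataset. Suppose that every weighting of the data has a coreset of at most $k$ instances, taken from its support, with relative error $\varepsilon<1/5$. We prove that a single subset of
$$O\big(kB\log(kB)\log^2(B\log k)\big)$$
instances supports a coreset of error $5\varepsilon$ for every weighting whose entries lie within a factor $B$ of one another. The subset is fixed in advance. Only its nonnegative weights are refitted, using the full data, once the shift is revealed. The bound does not depend on the number of instances and needs no assumption of convexity, smoothness or dimension.

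For all sufficiently large $k$ and $B$, we also construct loss families that require $\Omega(kB\log k)$ instances, even if the error may grow by any fixed factor. The worst-case price of robustness is therefore $B\log k$, up to a factor polylogarithmic in that quantity. The general construction is existential. For bounded losses with coresets of size $O(1/\varepsilon)$, uniform sampling attains the corresponding bound up to logarithmic factors.

## 1 Introduction

A coreset is a small weighted subset of the training data on which every model has nearly the same loss as on the whole dataset. Strong size bounds are known for many learning problems. The best of them rely on methods such as discrepancy minimization, barrier functions and Carathéodory's theorem, and they can be much smaller than the bounds for random sampling. Each of these methods tailors the subset to one given weighting of the data.

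Under covariate shift, that weighting is unknown at selection time. The appropriate weights are the ratios of the deployment density to the training density (Shimodaira, 2000), and they differ between deployments. Tanaka et al. (2025) posed the resulting problem, *distributionally robust coreset selection* (DRCS): choose one subset that remains suitable for retraining under every weight vector in an uncertainty set. For strongly convex binary classification, they bound the worst-case validation error of a given subset and reduce this bound greedily. Their analysis leaves open how large a robust subset has to be. In particular, it does not say whether the advantage of careful selection over random sampling survives an unknown shift.

In this study, we answer these questions for arbitrary nonnegative losses, when the density ratio is bounded above and below. We allow the weights of the retained instances to be refitted after the shift is revealed. Without refitting, uniform approximation of the loss can require a constant fraction of the data (Proposition 2.3). With it, we can exchange two quantifiers: if every weighting has a small coreset of its own, then one slightly larger subset serves all bounded shifts.

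The basic idea is to turn the existence of ordinary coresets into a sampling distribution. By linear programming duality, a subset that fails for some shift is refuted by a signed combination of losses. We construct a distribution under which such combinations have shattering dimension at most proportional to their $\ell_1$ norm. A small sample from it then rules out all refutations at once.

### 1.1 Contribution

Let $k$ bound the size of an ordinary $\varepsilon$-coreset for every weighting, and let $B$ bound the ratio of the largest to the smallest weight in a shift.

- We prove that $O(kB\log(kB)\log^2(B\log k))$ instances, with refitted weights, give error $5\varepsilon$ for all such shifts (Theorem 3.1). Exact coresets remain exact.
- We prove a worst-case lower bound of $\Omega(kB\log k)$ for large $k$ and $B$ (Theorem 3.3). Thus, for a large fixed $B$, robustness can cost more than a constant factor in size.
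- We show that independent sampling from a suitable distribution attains $O(kB\log^3(kB))$, and give a condition under which the uniform distribution suffices (Theorem 3.2).

Section 5 derives guarantees for the retrained model and its validation error, and size bounds for specific problems.

## 2 Problem Settings

This section defines ordinary and robust coresets and explains the two restrictions in our formulation.

### 2.1 Preliminaries and Notations

The training instances are indexed by $[n]=\{1,\dots,n\}$. We write $\mathbf 1_X$ for the indicator vector of $X\subseteq[n]$, $\mathbf 1_n$ for the all-ones vector, and $\otimes$ for the entrywise product. Inequalities between vectors and absolute values of vectors are entrywise. For a vector $\pi$, we put $\pi(X)=\sum_{i\in X}\pi_i$. The symbol $\log$ denotes the logarithm to base 2, and $C,C_0,C_1$ denote absolute constants.

A *loss family* is any set $\mathcal L\subseteq[0,\infty)^n$. Typically it contains one vector $\ell^\beta$ for each model parameter $\beta$, where $\ell_i^\beta$ is the loss of that model on instance $i$. A *weighting* is a vector $w\in[0,\infty)^n$.

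**Definition 2.1.** A weighting $u$ is an *$\varepsilon$-coreset* of $w$ if
$$|\langle \ell,u\rangle-\langle \ell,w\rangle|\le\varepsilon\langle \ell,w\rangle\qquad\text{for all }\ell\in\mathcal L. \tag{1}$$
The *ordinary coreset size* $k^*(\varepsilon)$ is the least $k$ such that every weighting $w$ has an $\varepsilon$-coreset $u$ with $\operatorname{supp}u\subseteq\operatorname{supp}w$ and $|\operatorname{supp}u|\le k$.

### 2.2 Applicable Class of Problems

Our main theorem uses the loss family only through $k^*(\varepsilon)$. Any coreset theorem that accepts weighted input and returns a weighted subset bounds this quantity. Multi-class losses, clustering objectives and nonconvex models are all allowed.

Additive error is included as well. For losses with values in $[0,1]$, use the family consisting of $\mathbf 1_n$ and the vectors $\mathbf 1_n+\ell^\beta$. For this family, (1) amounts to an error of $O(\varepsilon)\|w\|_1$ in the total weight and in each weighted loss.

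### 2.3 Distributionally Robust Coreset Selection Problems

**Definition 2.2.** Let $\mathcal W$ be a set of weightings. A set $T\subseteq[n]$ is *$(\varepsilon,\mathcal W)$-robust* if every $w\in\mathcal W$ has an $\varepsilon$-coreset supported in $T$. It is *$(\varepsilon,B)$-robust* if this holds for $\mathcal W=[1,B]^n$.

Condition (1) is homogeneous. An $(\varepsilon,B)$-robust set therefore serves every positive $w$ with $\max_i w_i\le B\min_i w_i$. The shift may be chosen with full knowledge of $T$.

Given $T$ and $w$, finding $u$ is a convex feasibility problem. It is a linear program when $\mathcal L$ is finite and a semidefinite program for least squares. The same $u$ then serves every model and every nonnegative regularizer.

Tanaka et al. (2025) instead retrain with the inherited weights $\mathbf 1_T\otimes w$. The next proposition shows why we refit the weights, and why we keep $w$ away from zero.

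**Proposition 2.3.**

(a) For every even $n$, there is a loss family with $k^*(0)\le2$ and the following property. Let $c\ge0$ be fixed. If, for every $w\in[1,2]^n$, some scalar multiple of $c\otimes w$ is a $\frac1{10}$-coreset of $w$, then $|\operatorname{supp}c|>n/8$.

(b) For every $n$, there is a loss family with $k^*(0)\le3$ such that, for every $\varepsilon<1$, the only $(\varepsilon,[0,1]^n)$-robust set is $[n]$.

The proof is in Appendix B.

### 2.4 A Working Example: Logistic Regression

Take features $\phi(x_i)\in\mathbb R^d$ and parameters $\beta$ in the Euclidean unit ball, and labels $y_i\in\{\pm1\}$. Let $\mathcal L$ consist of $\mathbf 1_n$ and the vectors
$$\ell^\beta_i=1+\tfrac12\ln\big(1+\exp(-y_i\beta^\top\phi(x_i))\big)\in[1,2].$$
Karnin and Liberty (2019) prove that the mean logistic loss in this setting has coresets with additive error $\varepsilon$ and size $O(\sqrt d/\varepsilon)$. Approximating weights by repeated instances gives $k^*(\varepsilon)=O(\sqrt d/\varepsilon)$. An equally weighted random sample can need order $1/\varepsilon^2$ instances. We will see that the rate $1/\varepsilon$ survives bounded covariate shift, up to logarithms.

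## 3 Proposed Construction and Its Optimality

We first state the upper bound. We then describe selection by independent sampling, and finally give the lower bound.

### 3.1 Upper Bound for the Robust Coreset Size

#### 3.1.1 Main Theorem

**Theorem 3.1.** Let $\mathcal L$ be any loss family. Let $0\le\varepsilon<1/5$, $B\ge2$ and $k\ge\max\{2,k^*(\varepsilon)\}$. Then there is a $(5\varepsilon,B)$-robust set $T$ with
$$|T|\le C\,kB\log(kB)\,\log^2(B\log k).$$

The full proof occupies Appendices C.1–C.4.

#### 3.1.2 Proof Sketch

1. **Tests.** A test is a signed combination $f$ of losses, together with a slack vector $s$ that accounts for the allowed error. Ordinary coresets pass every test. Consequently, tests can realize all sign patterns, with suitable margins, on at most $O(k)$ instances.

2. **A balanced distribution.** Call $\|f\|_1+\|s\|_1$ the mass of a test. We find a distribution $\pi$ such that tests of mass $t$ shatter only $O(kt)$ instances when the margin at instance $i$ is $\pi_i$. This holds for all $t$ simultaneously. If no such $\pi$ existed, a separation argument would produce many shattered sets that hardly interfere with one another. They could be combined into a shattered set too large for step 1.

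3. **Failure produces a spike.** If $T$ is not robust, some test is nonpositive on $T$ although its positive part carries an $\Omega(1/B)$ fraction of its mass. By step 2, only $O(\log(kB))$ dyadic levels of $(f_i-s_i)/\pi_i$ matter. After rescaling, $f_i$ is of order $\pi_i$ on a set $H$, and the mass is at most $\Lambda\pi(H)$, where $\Lambda=O(B\log(kB))$. We call such a test a spike.

4. **Sampling excludes wide spikes.** Spikes with $\pi(H)\approx\theta$ have shattering dimension $O(k\Lambda\theta)$. Excluding them takes $O(k\Lambda\log^2(2/\theta))$ draws, because the factor $\theta$ in the dimension cancels the usual factor $1/\theta$.

5. **Narrow spikes concentrate.** Many disjoint narrow spikes could be merged into a wide one. The spikes that survive the first sample must therefore lie mostly in a common region of small measure. A second sample from that region excludes them.

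### 3.2 Coreset Selection by Independent Sampling

Omitting step 5 gives a simpler procedure at the cost of logarithmic factors.

**Theorem 3.2.** Let $0\le\varepsilon<1/5$ and $B\ge2$.

(a) For any loss family and any $k\ge\max\{2,k^*(\varepsilon)\}$, there is a distribution $\pi$ on $[n]$, independent of $B$, with the following property. If $m\ge CkB\log^3(kB)$, then $m$ independent draws from $\pi$ form a $(5\varepsilon,B)$-robust set with probability at least $0.9$.

(b) Suppose that $\varepsilon>0$, that $\mathcal L\subseteq[1,2]^n$, and that $k^*(\delta)\le D/\delta$ for all $\delta\in[\varepsilon,1)$, where $D\ge1$. Then (a) holds with $k=D/\varepsilon$ and the uniform distribution.

In case (b), selection does not need to inspect the data. The faster rate comes entirely from refitting.

### 3.3 Lower Bound

A shift can give a constant share of the weight to a $1/B$ fraction of the data, so one might expect the robust size to be $\Theta(kB)$. In general it is larger.

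**Theorem 3.3.** For every $\Gamma\ge1$, there are $c,k_0,B_0>0$ with the following property. For all $k\ge k_0$, $B\ge B_0$ and $0<\varepsilon\le1/(2\Gamma)$, there is a loss family with $k^*(\varepsilon)\le k$ for which every $(\Gamma\varepsilon,B)$-robust set has at least $c\,kB\log k$ elements.

The construction, given in Appendix C.6, spreads each loss over about $\log k$ scales. The scales use orthogonal partitions of a finite plane, so one known weighting can be repaired at all scales with $O(k)$ instances. A robust set must instead retain half of the data.

Take $\Gamma=5$. Theorems 3.1 and 3.3 then differ by a factor $O(\log^3(B\log k))$, and by $O(\log^2(B\log k))$ when $B$ is at most polynomial in $k$.

## 4 Related Works and Limitations

### 4.1 Related Works

**Coreset Selection.** Sensitivity sampling bounds the coreset size by the total sensitivity and a dimension of the loss family (Langberg and Schulman, 2010; Feldman and Langberg, 2011). For $\ell_p$ subspaces, sharper bounds come from Lewis's change of density (Lewis, 1978; Cohen and Peng, 2015). Our balanced distribution plays a similar role, but it is derived from the existence of coresets alone. The constructions of Batson et al. (2012), Karnin and Liberty (2019), and Reis and Rothvoss (2026) improve on sampling for one weighting. They serve as inputs to Theorem 3.1.

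**Distributionally Robust Selection.** The problem comes from Tanaka et al. (2025), who build on the safe sample screening of Hanada et al. (2024). Those works certify a given subset without a general bound on its size. Huang et al. (2022) approximate the value of a Wasserstein robust objective. Prabhu et al. (2026) protect a coreset against corruption of its own entries. These are different requirements from serving each shifted objective separately.

**Common Supports for Many Inputs.** The closest precedent we know is kernel quadrature. Bach (2017) and Belhadji et al. (2019) use the same nodes for many densities, with signed weights, for the unit ball of a reproducing kernel Hilbert space. Hayakawa et al. (2022) obtain nonnegative weights for one measure. Bhattacharjee et al. (2023) give fixed sparsity patterns for bounded-entry matrices with additive error. We know of no earlier general reduction from robust to ordinary coresets, and of no earlier lower bound of order $kB\log k$.

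**Proof Techniques.** Lemma A.3 adapts standard arguments, and we claim no novelty for it. It combines the double sampling of Haussler and Welzl (1987) with the counting of shattered sets in Alon et al. (1997) and Rudelson and Vershynin (2006), in the language of partial concepts (Alon et al., 2021). Rudelson and Vershynin also relate shattering to coordinate sections of convex bodies, which resembles our dual formulation. Random selection to suppress cross terms is familiar from Bourgain and Tzafriri (1987). Extracting a shattered set from typical sign patterns follows Elton (1983).

### 4.2 Limitations

Refitting needs access to the full weighted loss. The results suit settings in which a fixed subset is cached or distributed, and a holder of the full data later supplies $|T|$ weights. They do not allow the remaining data to be erased everywhere.

We give no efficient algorithm for the balanced distribution outside Theorem 3.2(b). The cost of refitting depends on the loss family. The lower bound is a worst-case statement, so particular families may have smaller robust sets. A polylogarithmic gap between our two bounds remains.

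## 5 Applications

### 5.1 Retraining and Validation Error

For a regularizer $\rho\ge0$ and a nonzero weighting $w$, define
$$P_w(\beta)=\frac{\langle\ell^\beta,w\rangle}{\|w\|_1}+\rho(\beta).$$
We assume that minimizers exist, and write $\beta_w^*$ for any of them.

**Corollary 5.1.** Let $\mathcal L$ contain $\mathbf 1_n$ and all $\ell^\beta$. Let $\varepsilon\le1/50$, and let $T$ be the set in Theorem 3.1. For every $w\in[1,B]^n$, there is a weighting $u$ supported in $T$ such that
$$P_w(\beta_u^*)\le(1+25\varepsilon)P_w(\beta^*_w).$$
If $P_w$ is also $\lambda$-strongly convex on a convex parameter set, then
$$\|\beta_u^*-\beta_w^*\|_2\le R:=\sqrt{50\varepsilon P_w(\beta_w^*)/\lambda}.$$
In that case, the linear classifier with parameter $\beta_u^*$ is correct on every validation instance $(x',y')$ with $y'\beta_w^{*\top}\phi(x')>R\|\phi(x')\|_2$.

The last statement bounds the validation error under every weighting of the validation set. The passage from a parameter ball to validation error is the one used by Tanaka et al. (2025). Here the ball is centered at the full-data model for the actual shift, and its radius is controlled by $\varepsilon$.

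### 5.2 Size Bounds for Specific Problems

The table combines known bounds on $k^*$ with Theorem 3.1. The robust error is $5\varepsilon$, and $\widetilde O$ hides logarithmic factors in $d$, $B$ and, when $\varepsilon>0$, $1/\varepsilon$. In the regression rows, $z_i\in\mathbb R^d$ contains the features, the response and a constant coordinate, and $\beta$ ranges over $\mathbb R^d$.

| Loss | Ordinary size $k^*(\varepsilon)$ | Robust size |
|---|---|---|
| $\langle z_i,\beta\rangle^2$ | $O(d/\varepsilon^2)$ (Batson et al., 2012) | $\widetilde O(Bd/\varepsilon^2)$ |
| $\langle z_i,\beta\rangle^2$, with $\varepsilon=0$ | $\le d(d+1)/2$ (Carathéodory) | $\widetilde O(Bd^2)$ |
| $\lvert\langle z_i,\beta\rangle\rvert$ | $O(d\varepsilon^{-2}\log(1/\varepsilon))$ (Reis and Rothvoss, 2026) | $\widetilde O(Bd/\varepsilon^2)$ |
| Logistic, as in Section 2.4 | $O(\sqrt d/\varepsilon)$ (Karnin and Liberty, 2019) | $\widetilde O(B\sqrt d/\varepsilon)$ |

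By Theorem 3.2(b), uniform sampling attains the last row.

The first row also applies to graphs. Every weighted graph on $d$ vertices has one subgraph with $\widetilde O(Bd/\varepsilon^2)$ edges that can be reweighted into a spectral sparsifier after the edge weights are multiplied by arbitrary factors in $[1,B]$.

The case $\varepsilon=0$ gives a uniform Carathéodory theorem. Among any points $z_1,\dots,z_n\in\mathbb R^d$, there are $\widetilde O(Bd)$ whose convex hull contains $\sum_iw_iz_i/\sum_iw_i$ for every $w\in[1,B]^n$. To see this, translate the points into the positive orthant. Then take the $d$ coordinates and $\mathbf 1_n$ as losses, so that $k^*(0)\le d+1$.

### 5.3 The Euclidean Uncertainty Set

Tanaka et al. (2025) use the ball $\|w-\mathbf 1_n\|_2\le S$. For $S<1$, its weights lie within a ratio $(1+S)/(1-S)$, so Theorem 3.1 applies directly. For arbitrary radii we impose a floor:
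$$\mathcal W_S=\{w:\ \|w-\mathbf 1_n\|_2\le S,\ w\ge\tfrac12\mathbf 1_n\}.$$

**Corollary 5.2.** Let $S\ge1$, $0<\varepsilon\le1/10$ and $k\ge80$. Every loss family with $k^*(\varepsilon)\le k$ has a $(5\varepsilon,\mathcal W_S)$-robust set of size $O(kS\log^3(kS))$. Some such family requires size $\Omega(kS)$.

Both corollaries are proved in Appendix D.

## 6 Conclusions

We determined, up to lower-order factors, the worst-case cost of selecting a coreset before a bounded covariate shift is known. With refitted weights and a constant-factor increase in error, the size grows from $k$ to about $kB\log k$. Every ordinary coreset bound that holds for weighted inputs and selects a subset therefore has a robust counterpart. It remains to close the polylogarithmic gap and to compute balanced distributions efficiently for structured losses.

## A Proofs of General Lemmas

This appendix contains the tools that do not involve losses.

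**Lemma A.1 (Farkas).** If the finite system $Mu\le b$, $u\ge0$ has no solution, then some $y\ge0$ satisfies $M^\top y\ge0$ and $\langle b,y\rangle<0$.

*Proof.* See Schrijver (1986), Chapter 7. ∎

**Lemma A.2 (Sauer–Shelah).** Consider a family of more than $\sum_{i\le d}\binom Ni$ subsets of a set with at most $N$ elements. There is a set $W$ with $|W|>d$ such that every subset of $W$ is the intersection of $W$ with a member of the family.

*Proof.* See Sauer (1972). ∎

We also use the standard estimates
$$\sum_{i\le d}\binom Ni\le\Big(\frac{3N}d\Big)^d\ \ (1\le d\le N),\qquad \sum_{i\le N/100}\binom Ni\le2^{0.081N},\qquad\sum_{i\le N/4}\binom Ni\le2^{0.82N}. \tag{2}$$

A *partial concept* on a finite set is a pair $(H,Z)$ of disjoint subsets. A family of partial concepts *shatters* $V$ if, for every $\sigma\subseteq V$, some member has $\sigma\subseteq H$ and $V\setminus\sigma\subseteq Z$.

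**Lemma A.3.** Let $\mu$ be a distribution on a finite set, let $\mathcal F$ be a family of partial concepts on it, and let $K\ge1$ and $1/K\le\theta_0\le1$. Suppose that, for every $\theta\in[\theta_0,1]$, the members with $\theta\le\mu(H)<2\theta$ shatter no set of more than $K\theta$ elements. Take $m\ge C_1K\log^2(2/\theta_0)$ independent draws from $\mu$. With probability at least $0.9$, no member with $\mu(H)\ge\theta_0$ has all the draws in its set $Z$.

*Proof.* Fix $\theta\in[\theta_0,1]$ and put $d=K\theta\ge1$. Consider only the members with $\theta\le\mu(H)<2\theta$. Note that $\theta m\ge C_1$.

*Double sampling.* Take $m$ further draws. For a fixed member, at least $\theta m/2$ of them fall in $H$ with probability at least $1-\exp(-\theta m/8)\ge1/2$. The failure probability at this scale is therefore at most twice the probability of the following event: some member has the whole first sample in $Z$ and at least $\theta m/2$ draws of the second sample in $H$.

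Pair the $j$-th draws of the two samples, and fix the values at these $2m$ positions. By symmetry, we may form the first sample by choosing one position from each pair uniformly at random. Call a choice *bad* if the event occurs, and fix a witnessing member for each bad choice. Let $p$ be the fraction of bad choices, and assume $p>0$.

*A separated subfamily.* Fix a bad choice with witness $(H,Z)$. At least $\theta m/2$ pairs have exactly one position in $H$. By Hoeffding's inequality, at most a fraction $\exp(-\theta m/16)$ of all choices select fewer than $\theta m/8$ positions in $H$.

Repeatedly pick a remaining bad choice and delete all choices of this kind for its witness. This also deletes the picked choice. We obtain $M\ge p\exp(\theta m/16)$ witnesses. For any two of them, at least $\theta m/8$ positions lie in the set $H$ of the earlier one and the set $Z$ of the later one.

*Counting shattered sets.* Put $\alpha=1/\log(64/\theta)$. We claim that any $M'\ge1$ of these witnesses shatter at least $(M')^\alpha$ sets of positions. For $M'=1$, the empty set is shattered.

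For $M'\ge2$, averaging gives a position that lies in $H$ for $n_1$ witnesses and in $Z$ for $n_0$ witnesses, where
$$n_0n_1\ge\frac{\theta}{16}\binom{M'}2\ge\frac{\theta (M')^2}{64}.$$
Thus $n_0,n_1\ge\theta M'/64$. Neither of these two subfamilies shatters a set containing this position. If both shatter a set, then the whole family also shatters that set with the position added. The whole family therefore shatters at least as many sets as the sum of the two counts. By induction, this sum is at least $2(\theta M'/64)^\alpha=(M')^\alpha$.

*Conclusion.* The positions in a shattered set hold distinct elements, so there are at most $d$ of them. By (2),
$$\ln M\le d\ln(6m/d)\log(64/\theta)\le\theta m/32.$$
The last inequality holds for large $C_1$, because $m/d\ge C_1\theta^{-1}\log^2(2/\theta)$. Hence $p\le\exp(-\theta m/32)$.

Summing over $\theta=2^j\theta_0\le1$ bounds the total failure probability by $\sum_{j\ge0}2\exp(-2^jC_1/32)\le0.1$. ∎

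## B Proof of Proposition 2.3

(a) Let $G$ be half of $[n]$ and let $\mathcal L=\{\mathbf 1_G,\mathbf 1_{[n]\setminus G}\}$. One instance from each half suffices for an exact coreset, so $k^*(0)\le2$.

Suppose that $T=\operatorname{supp}c$ has at most $n/8$ elements. Change the weighting from $\mathbf 1_n$ to $\mathbf 1_n+\mathbf 1_{T\cap G}$. The ratio of the two losses doubles on the coreset, but it grows by a factor of at most $5/4$ on the full data. A $\frac1{10}$-coreset preserves this ratio within a factor $11/9$. We would need $2\le\frac54(11/9)^2$, which is false.

(b) Take pairwise linearly independent $z_1,\dots,z_n\in\mathbb R^2$ and the losses $\langle z_i,\beta\rangle^2$. The matrices $z_iz_i^\top$ lie in a three-dimensional space, so Carathéodory's theorem for cones gives $k^*(0)\le3$.

Let $u$ be an $\varepsilon$-coreset of $\mathbf 1_{\{i\}}$. A nonzero $\beta\perp z_i$ forces $u_j=0$ for all $j\ne i$. Then $\beta=z_i$ forces $u_i>0$. ∎

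## C Proofs of Section 3

In Appendices C.1–C.4, we fix $0\le\varepsilon<1/5$, $B\ge2$ and $k\ge\max\{2,k^*(\varepsilon)\}$.

### C.1 Tests and Shattering

A *$\delta$-test* is a pair $(f,s)\in\mathbb R^n\times\mathbb R^n$ such that
$$f=\sum_jc_j\ell^j,\qquad s\ge\delta\sum_j|c_j|\ell^j$$
for finitely many $\ell^j\in\mathcal L$ and $c_j\in\mathbb R$. A *test* means an $\varepsilon$-test. Its *mass* is $\sum_i(|f_i|+s_i)$.

Tests are closed under addition, nonnegative scaling and the map $(f,s)\mapsto(-f,s)$. If $u$ is a $\delta$-coreset of $\nu$, then every $\delta$-test satisfies
$$\langle f,\nu-u\rangle\le\langle s,\nu\rangle. \tag{3}$$

Let $\nu$ be a weighting with support $V$, and let $A\ge1$. We say that $(f,s)$ is

- *$A$-high* at $i\in V$ if $\nu_i(f_i-s_i)\ge1$ and $\nu_i(|f_i|+s_i)\le A$;
- *low* at $i$ if $f_i+s_i\le0$.

Being low does not depend on $\nu$, and it excludes being high. A family of tests *$A$-shatters* $\nu$ if, for each $\sigma\subseteq V$, some member is $A$-high on $\sigma$ and low on $V\setminus\sigma$.

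**Lemma C.1.** If $\delta$-tests $A$-shatter a weighting $\nu$ with support $V$, then $|V|\le(A+1)k^*(\delta)$.

*Proof.* Let $u$ be a $\delta$-coreset of $\nu$ with support $T\subseteq V$ and $|T|\le k^*(\delta)$. Take the test for $\sigma=\{i\in V:u_i<2\nu_i\}$. By (3),
$$\sum_{i\in V}\big[f_i(\nu_i-u_i)-s_i\nu_i\big]\le0.$$
We bound the terms in three cases.

- If $i\notin T$, then $i\in\sigma$ and the term is at least $1$.
- If $i\in T\cap\sigma$, then $|\nu_i-u_i|\le\nu_i$ and the term is at least $-A$.
- If $i\notin\sigma$, then $f_i\le-s_i\le0$ and $\nu_i-u_i\le-\nu_i$, so the term is nonnegative.

Thus $|V|-|T|-A|T|\le0$. ∎

### C.2 A Balanced Distribution

Put $C_0=24000\cdot3136$. A strictly positive distribution $\pi$ on $[n]$ is *$k$-balanced* if the following holds for all $V\subseteq[n]$ and $t>0$:

> If tests of mass at most $t$ 13-shatter the weighting $(1/\pi_i)_{i\in V}$, then $|V|\le C_0kt$.

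**Lemma C.2.** A $k$-balanced distribution exists.

*Proof.* Call a weighting $\nu$ with nonempty support $V$ a *block* if it is 13-shattered by tests of mass at most $|V|$. Put $M=3136k$. The main step is the following claim.

*Claim.* No convex combination of the vectors $\nu/|V|$, taken over blocks, has all its entries below $1/(12000M)$.

*The claim implies the lemma.* If there are no blocks, take $\pi$ uniform. Otherwise, separate the convex hull of these vectors from the open convex set $\{z:z_i<1/(12000M)\text{ for all }i\}$. The separating vector is nonnegative, so we may normalize it to a distribution. Averaging it with the uniform distribution gives $\pi>0$ such that
$$\frac{\langle\pi,\nu\rangle}{|V|}\ge\frac1{24000M}=\frac1{C_0k}\qquad\text{for every block }\nu. \tag{4}$$

Now suppose that tests of mass at most $t$ 13-shatter $(1/\pi_i)_{i\in V}$, where $V\neq\emptyset$. Multiplying these tests by $|V|/t$ shows that $\nu_i=t/(|V|\pi_i)$, $i\in V$, is a block. Since $\langle\pi,\nu\rangle=t$, inequality (4) gives $|V|\le C_0kt$.

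*Proof of the claim.* Suppose that finitely many blocks $\nu^b$, with supports $V_b$ and convex coefficients $q_b$, violate it. For $x_b=Mq_b/|V_b|$, we have
$$\sum_bx_b|V_b|=M,\qquad\sum_bx_b\nu^b\le\frac1{12000}\mathbf 1_n. \tag{5}$$

**Step 1: create margins on both sides.** For a block $\nu$ with support $V$, fix shattering tests $(f^\sigma,s^\sigma)$ of mass at most $|V|$. Define
$$\bar f^\sigma=28f^\sigma-2f^V,\qquad\bar s^\sigma=28s^\sigma+2s^V,\qquad\bar h^\sigma=|\bar f^\sigma|+\bar s^\sigma.$$
Each $(\bar f^\sigma,\bar s^\sigma)$ is a test of mass at most $30|V|$, and
$$\begin{aligned}
&\nu_i(\bar f_i^\sigma-\bar s_i^\sigma)\ge28-26=2,\quad \nu_i\bar h^\sigma_i\le390&&(i\in\sigma),\\
&\nu_i(\bar f_i^\sigma+\bar s_i^\sigma)\le-2&&(i\in V\setminus\sigma).
\end{aligned} \tag{6}$$

**Step 2: select blocks with little interference.** Independently for each $b$, take a Poisson number of copies of block $b$, with mean $x_b$. A *slot* is a pair $(j,i)$, where $j$ is a copy and $i$ belongs to its support. Let $N$ be the number of slots, so that $\mathbb EN=M$.

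Choose a uniformly random set $\Sigma$ of slots. It specifies a subset of the support of each copy $j$, and hence a test $(\bar f^j,\bar s^j)$ from Step 1. Define the interference at a slot by
$$I_{j,i}=\nu_i^j\sum_{l\ne j}\bar h_i^l,$$
and let $I$ be its sum over all slots.

The expected number of ordered pairs of distinct copies of types $b,b'$ is $x_bx_{b'}$, also when $b=b'$. By (5),
$$\mathbb EI=\Big\langle\sum_bx_b\nu^b,\ \sum_{b'}x_{b'}\,\mathbb E_\sigma\bar h^{b',\sigma}\Big\rangle\le\frac{30M}{12000}=\frac M{400}.$$
Thus $\mathbb E[N-200I]\ge M/2$. Fix a collection of copies for which $N-200\,\mathbb E_\Sigma I\ge M/2$. It satisfies $N\ge M/2$ and $\mathbb E_\Sigma I\le N/200$.

**Step 3: extract one large shattered set.** Call a slot *noisy* for $\Sigma$ if its interference exceeds $1$. By Markov's inequality, at least $2^{N-1}$ sets $\Sigma$ have at most $N/100$ noisy slots. By (2), at least $2^{0.919N-1}$ of them have the same set $Y$ of noisy slots. These sets have at least $2^{0.909N-1}>2^{0.82N}$ distinct intersections with the complement of $Y$.

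Lemma A.2 and (2) now give a set $W$ of more than $N/4$ slots with the following property. Every subset of $W$ equals $\Sigma\cap W$ for some $\Sigma$ that has no noisy slot in $W$.

For such a $\Sigma$, add the tests of all copies. By (6), the sum is 391-high at each slot $(j,i)\in W\cap\Sigma$, with respect to the weight $\nu_i^j$. It is low at each slot of $W\setminus\Sigma$. A test cannot be both high and low at one instance, so the slots of $W$ have distinct instances.

We have therefore 391-shattered a weighting whose support has size $|W|>N/4\ge M/8=392k$. This contradicts Lemma C.1. ∎

### C.3 Spikes

Fix a $k$-balanced distribution $\pi$. From now on, "high" refers to the weights $1/\pi_i$. The zero test is low everywhere, so balancedness for a single instance gives:
$$\text{a test that is 13-high at some instance has mass at least }1/(C_0k). \tag{7}$$

An *$(A,L)$-spike* is a test together with a nonempty set $H$, such that the test is $A$-high on $H$ and has mass at most $L\pi(H)$. The spike *escapes* $T$ if its test is low on $T$. Put
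$$\Lambda=24B\log(24C_0kB).$$

**Lemma C.3.** If $T$ is not $(5\varepsilon,B)$-robust, then a $(6,\Lambda)$-spike escapes $T$.

*Proof.* **Step 1: duality.** Some $w\in[1,B]^n$ has no $5\varepsilon$-coreset supported in $T$. We may set $u_i=0$ at instances where all losses vanish. Finitely many of the coreset constraints then bound the other coordinates of $u\ge0$. By compactness, finitely many losses $\ell^j$ already make the constraints infeasible.

Lemma A.1 gives $\alpha_j,\alpha_j'\ge0$ such that $f^0=\sum_j(\alpha_j-\alpha_j')\ell^j$ and $a=\sum_j(\alpha_j+\alpha'_j)\ell^j$ satisfy
$$f^0\le0\text{ on }T,\qquad\langle f^0,w\rangle>5\varepsilon\langle a,w\rangle.$$
Put $s=\frac\varepsilon{1-\varepsilon}a$ and $f=f^0-s$. The coefficient of $\ell^j$ in $f$ has absolute value at most $(\alpha_j+\alpha_j')/(1-\varepsilon)$. Hence $(f,s)$ is a test, and it is low on $T$. Since $4s\le5\varepsilon a$,
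$$\langle f-3s,w\rangle>0. \tag{8}$$

**Step 2: the positive part is large.** Let $G=\{i:f_i>2s_i\}$, $g=f-s$ and $h=|f|+s$. On $G$, we have $g_i>0$ and $h_i\le3g_i$. Outside $G$, we have $3s_i-f_i\ge h_i/3$. As $1\le w_i\le B$, inequality (8) gives
$$0<B\,g(G)-\tfrac13h([n]\setminus G).$$
In particular, $g(G)>0$. Rescale the test so that $g(G)=1$. Its mass is then at most $3+3B\le6B$.

**Step 3: choose a level.** For $i\in G$, put $\xi_i=g_i/\pi_i$. The test $(f,s)/\xi_i$ is 3-high at $i$, so (7) gives $\xi_i\le6C_0kB$.

Instances with $\xi_i<1/2$ contribute at most $1/2$ to $g(G)$. The remaining values lie in at most $J=\log(24C_0kB)$ dyadic intervals. Some set $H=\{i\in G:\xi\le\xi_i<2\xi\}$ therefore satisfies
$$2\xi\,\pi(H)\ge g(H)\ge\frac1{2J}.$$
The test $(f,s)/\xi$ is 6-high on $H$ and low on $T$. Its mass is at most $6B/\xi\le24BJ\pi(H)=\Lambda\pi(H)$. ∎

**Lemma C.4.** Suppose that several $(6,2\Lambda)$-spikes escape $T$, and that their sets $H_j$ are disjoint, with $\sum_j\pi(H_j)=r>0$. Then a $(13,16\Lambda)$-spike with $\pi(H)\ge r/(32\Lambda)$ escapes $T$.

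*Proof.* Write $h^j=|f^j|+s^j$ for the $j$-th test, so that $\sum_j\|h^j\|_1\le2\Lambda r$. Keep each spike independently with probability $p=1/(8\Lambda)$. Let $(f,s)$ be the sum of the kept tests, and let $t$ be its mass. This test is low on $T$, and $\mathbb Et\le2p\Lambda r$.

Let $H$ consist of the instances $i\in H_j$ for which $j$ is kept and
$$\sum_{l\ne j,\ l\text{ kept}}h_i^l\le\pi_i/2.$$
By independence and Markov's inequality,
$$\mathbb E\pi(H)\ge p\sum_j\sum_{i\in H_j}\Big(\pi_i-2p\sum_lh_i^l\Big)\ge p(r-4p\Lambda r)=\frac{pr}2.$$
Some outcome therefore has $\pi(H)-t/(8\Lambda)\ge pr/4=r/(32\Lambda)$. For this outcome, $\pi(H)\ge r/(32\Lambda)$ and $t\le8\Lambda\pi(H)$.

On $H$, we have $f_i-s_i\ge\pi_i/2$ and $|f_i|+s_i\le6.5\pi_i$. Thus the test $2(f,s)$ with the set $H$ is the required spike. ∎

Each spike defines a partial concept $(H,Z)$, where $Z$ is the set on which its test is low. For $A\le13$, balancedness and (7) give two facts about $(A,L)$-spikes:
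$$\begin{aligned}
&\text{those with }\pi(H)<2\theta\text{ shatter no set of more than }2C_0kL\theta\text{ instances};\\
&\text{all of them have }\pi(H)\ge1/(C_0kL).
\end{aligned} \tag{9}$$

### C.4 Proof of Theorem 3.1

**First sample.** By (9), Lemma A.3 applies to the $(13,16\Lambda)$-spikes with
$$\mu=\pi,\qquad K=32C_0k\Lambda,\qquad\theta_0=\max\{1/K,\ 1/(32\Lambda^3)\}.$$
No such spike has $\pi(H)<1/K$. We obtain a set $T_1$ of size $O(k\Lambda\log^2\Lambda)$ that is escaped by no $(13,16\Lambda)$-spike with $\pi(H)\ge1/(32\Lambda^3)$.

**The remaining region.** Start with $U=\emptyset$. While some $(6,\Lambda)$-spike escapes $T_1$ and has $\pi(H\setminus U)\ge\pi(H)/2$, record its test with the set $H\setminus U$, and add $H$ to $U$. This process terminates, because $U$ grows at every step.

If $U$ remains empty, then $T_1$ is robust by Lemma C.3, and we are done. Otherwise, put $r=\pi(U)$. The recorded objects are $(6,2\Lambda)$-spikes whose sets partition $U$. Lemma C.4 and the choice of $T_1$ imply that $r<\Lambda^{-2}$.

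**Second sample.** Let $\mu$ be $\pi$ conditioned on $U$. Every $(6,\Lambda)$-spike that escapes $T_1$ has $\pi(H\cap U)>\pi(H)/2$. Its mass is therefore at most $2\Lambda r\,\mu(H\cap U)$.

Consider the partial concepts $(H\cap U,Z\cap U)$ of these spikes, and put $K'=4C_0k\Lambda r$. By balancedness, those with $\mu(H\cap U)<2\theta$ shatter no set of more than $K'\theta$ instances. By (7), all of them have $\mu(H\cap U)\ge1/K'$. At least one exists, so $K'\ge1$.

Lemma A.3, with $\theta_0=1/K'$, gives a set $T_2$ that none of these spikes escapes. Since $K'\le4C_0k/\Lambda$ and $\log(2K')\le\Lambda$,
$$|T_2|=O\big(K'\log^2(2K')\big)=O(k\Lambda).$$

No $(6,\Lambda)$-spike escapes $T_1\cup T_2$, so this set is $(5\varepsilon,B)$-robust by Lemma C.3. The size bound follows from $\Lambda=O(B\log(kB))$ and $\log\Lambda=O(\log(B\log k))$. ∎

### C.5 Proof of Theorem 3.2

(a) Let $\pi$ be $k$-balanced. This property does not involve $B$. By (9), Lemma A.3 applies to all $(6,\Lambda)$-spikes, with $K=2C_0k\Lambda$ and $\theta_0=1/K$. It requires
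$$O(k\Lambda\log^2(k\Lambda))=O(kB\log^3(kB))$$
draws. With probability at least $0.9$, no such spike escapes the sample, which is then robust by Lemma C.3.

(b) It suffices to show that the uniform distribution is $k$-balanced for $k=D/\varepsilon$. Suppose that tests of mass at most $t$ 13-shatter $n\mathbf 1_V$, where $V\ne\emptyset$.

For each of these tests, write $f=\sum_jc_j\ell^j$ and $a=\sum_j|c_j|\ell^j$, so that $s\ge\varepsilon a$. The entries of $a$ are within a factor 2 of one another. Hence
$$na_i\le2\|a\|_1\le2t/\varepsilon.$$
Some test is high at some instance, and there $1\le nf_i\le na_i$. Thus $t\ge\varepsilon/2$.

Put $\eta=\varepsilon/(16t)\le1/8$ and $\delta=(\varepsilon+\eta)/(1+\eta)$. Then $\varepsilon\le\delta<1$, $\delta\ge\eta/2$ and $\eta na_i\le1/8$. Replace each test by
$$2(f-\eta a,\ s+\eta a).$$
This is a $\delta$-test, because $s+\eta a\ge\delta(1+\eta)a$. It is low wherever $(f,s)$ was low, and 27-high wherever $(f,s)$ was 13-high. By Lemma C.1,
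$$|V|\le28k^*(\delta)\le\frac{56D}{\eta}=896\,kt\le C_0kt.\qquad∎$$

### C.6 Proof of Theorem 3.3

We begin with an observation. Suppose that $\mathbf 1_n$ and $\mathbf 1_n+g$ are losses, where $g\ge0$ vanishes on $T$. Suppose also that $T$ supports a $\delta$-coreset of $w$, where $\delta\le1/2$. The two losses agree on this coreset, so $(1-\delta)(\|w\|_1+\langle g,w\rangle)\le(1+\delta)\|w\|_1$. Hence
$$\langle g,w\rangle\le4\delta\|w\|_1. \tag{10}$$

**Parameters.** Fix an integer $j_0$ with $2^{j_0}>1152\Gamma$, and put $B_0=2^{j_0}$. Let $r=\lfloor k/6\rfloor$. Let $m$ be the least positive integer with $4^m\ge rm$, and put $q=2^m$. For large $k$,
$$rm\le q^2\le4rm,\qquad m\ge\tfrac12\log r\ge2j_0.$$
We use the scales $j=j_0,\dots,m$. Their number $J$ lies between $m/2$ and $m$.

**Construction.** The plane $\mathbb F_q^2$ has $q+1$ directions, each of which partitions it into $q$ parallel lines. Reserve $q/2^j$ directions for scale $j$, using different directions for different scales. This uses at most $q$ directions.

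For each direction of scale $j$, divide its lines into $2^j$ equal groups. The union of a group is a *strip*, and it has $t_j=q^2/2^j$ points. There are $q$ strips of scale $j$. Label them $Q_{\omega,j}$, $\omega\in[q]$, in any order. Each point lies in exactly $t_j/q$ of them.

The dataset consists of $p=\lfloor B/2^{j_0}\rfloor$ disjoint copies of the plane, so $n=pq^2$. From now on, $\omega$ ranges over the $pq$ labels in all copies. Define
$$a^\omega=\sum_{j=j_0}^m\frac{\mathbf 1_{Q_{\omega,j}}}{t_j}.$$
For all $\omega$ and $i$,
$$a_i^\omega\le\frac2q,\qquad\sum_{\omega'} a_i^{\omega'}=\frac Jq,\qquad|\operatorname{supp}a^\omega|\le\frac{2q^2}{2^{j_0}}. \tag{11}$$
The loss family is
$$\mathcal L=\Big\{\mathbf 1_n+\frac{\varepsilon r}6\,a^\omega\otimes\mathbf 1_X:\ \omega\text{ a label},\ X\subseteq[n]\Big\}.$$

**Every weighting has a small coreset.** Let $y$ be a nonzero weighting, normalized so that $\|y\|_1=r$. We construct $u\ge0$, supported on at most $6r$ instances of $\operatorname{supp}y$, such that
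$$\|u\|_1=r,\qquad\langle a^\omega,|u-y|\rangle\le6\quad\text{for all }\omega. \tag{12}$$
The error on any loss $\ell$ is then at most $\varepsilon r\le\varepsilon\langle\ell,y\rangle$, which proves $k^*(\varepsilon)\le k$.

First, mark the instances with $y_i>1$. There are at most $r$ of them. Let $y'$ be $y$ with these entries set to zero, so that $\|y'\|_2^2\le r$. Let $d_{\omega,j}$ be the mean of $y'$ on $Q_{\omega,j}$ minus its mean on the plane containing that strip.

Two nonparallel lines meet in exactly one point. Hence mean-zero functions that are constant along different directions are orthogonal. Bessel's inequality, applied in each plane, gives
$$\sum_{\omega,j}t_jd_{\omega,j}^2\le\|y'\|_2^2\le r. \tag{13}$$

Second, consider each $\omega$ with $\sum_j|d_{\omega,j}|>1$. Let $j^*$ be the least index with $\sum_{j\le j^*}|d_{\omega,j}|>1$. Mark all points of the strips $Q_{\omega,j}$ with $j\ge j^*$, which are at most $2t_{j^*}$ points. By the Cauchy–Schwarz inequality,
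$$1<\Big(\sum_{j\le j^*}\frac1{t_j}\Big)\sum_jt_jd_{\omega,j}^2\le\frac2{t_{j^*}}\sum_jt_jd_{\omega,j}^2.$$
By (13), this step marks at most $4r$ points in total.

Let $z$ be the restriction of $y$ to the unmarked instances. The mean of $y'$ on any plane is at most $r/q^2$. For every $\omega$, we therefore have
$$\langle a^\omega,z\rangle\le1+mr/q^2\le2.$$

Third, if $z=0$, take $u=y$. Otherwise, form $\hat z$ from $r$ independent draws from $z/\|z\|_1$, each with weight $\|z\|_1/r\le1$. Then $\mathbb E\hat z=z$, and (11) gives
$$\sum_\omega\operatorname{Var}\langle a^\omega,\hat z\rangle\le\sum_iz_i\sum_\omega(a_i^\omega)^2\le\frac{2mr}{q^2}\le2.$$
Some outcome has $\langle a^\omega,\hat z\rangle\le2+\sqrt2$ for all $\omega$. The weighting $u=y-z+\hat z$ has the required support and satisfies (12).

**Every robust set is large.** Suppose that $T$ is $(\Gamma\varepsilon,B)$-robust and $|T|\le n/2$. Put $X=[n]\setminus T$. By (11), the average of $a^\omega(X)$ over all labels is $J|X|/n\ge m/4$. Fix $\omega$ with $a^\omega(X)\ge m/4$.

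Let $w$ equal $B$ on $\operatorname{supp}a^\omega$ and $1$ elsewhere. Then
$$\|w\|_1\le pq^2+\frac{2Bq^2}{2^{j_0}}\le\frac{12Brm}{2^{j_0}}.$$
Applying (10) with $g=\frac{\varepsilon r}6a^\omega\otimes\mathbf 1_X$ and $\delta=\Gamma\varepsilon$ gives
$$\frac{\varepsilon rBm}{24}\le\frac{48\Gamma\varepsilon Brm}{2^{j_0}}.$$
This contradicts $2^{j_0}>1152\Gamma$. Therefore
$$|T|>\frac n2\ge\frac{Brm}{2^{j_0+2}}\ge c\,kB\log k,$$
where $c>0$ depends only on $\Gamma$. ∎

## D Proofs of Section 5

**Proof of Corollary 5.1.** Let $u$ be a $\delta$-coreset of $w$ supported in $T$, where $\delta=5\varepsilon\le1/10$. Put $\kappa=(1+\delta)/(1-\delta)$. Since $\mathbf 1_n\in\mathcal L$ and $\rho\ge0$, we have $\kappa^{-1}P_w\le P_u\le\kappa P_w$. Hence
$$P_w(\beta_u^*)\le\kappa P_u(\beta_u^*)\le\kappa P_u(\beta_w^*)\le\kappa^2P_w(\beta_w^*).$$
The first statement follows from $\kappa^2-1=4\delta/(1-\delta)^2\le25\varepsilon$.

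Strong convexity gives $\frac\lambda2\|\beta_u^*-\beta_w^*\|_2^2\le P_w(\beta_u^*)-P_w(\beta_w^*)$, which proves the second statement. The third follows from the Cauchy–Schwarz inequality. ∎

**Proof of Corollary 5.2.** We have $2\mathcal W_S\subseteq[1,2+2S]^n$, so Theorem 3.1 gives the upper bound.

For the lower bound, put $r=\lfloor k/2\rfloor\ge40$ and $n=\lfloor rS/40\rfloor$. Use the losses $\mathbf 1_n$ and $\mathbf 1_n+\varepsilon r\mathbf 1_{\{i\}}$ for $i\in[n]$.

Let $y$ be a weighting with $\|y\|_1=r$. Keep its entries that exceed $1$. If at most $r$ other entries are positive, keep those too. Otherwise, spread their total weight equally over $r$ of them. The total weight is preserved, and no entry changes by more than $1$. Thus $k^*(\varepsilon)\le2r\le k$.

Suppose that a $(5\varepsilon,\mathcal W_S)$-robust set omits an instance $i$. Apply (10) with $w=\mathbf 1_n+S\mathbf 1_{\{i\}}$ and $g=\varepsilon r\mathbf 1_{\{i\}}$. This gives
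$$r(1+S)\le20(n+S)\le rS,$$
a contradiction. All $n=\Omega(kS)$ instances are therefore needed. ∎
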